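# A MAXIMUM PRINCIPLE FOR SMOOTH EXTREMAL PROBLEMS IN L², WITH APPLICATIONS TO OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Varaiya [1], following Gamkrelidze [2] and Neustadt [3], treated optimal control as the problem of maximizing $f(u)$ subject to $u\in A$ and $g(u)\in A_Y$, where $A_Y$ is a convex cone in a Banach space $Y$. The multiplier rule can be stated in terms of these data alone. The maximum principle has needed more. It is obtained by changing the control on a set of small measure $\varepsilon$, and one must know that the effect is linear up to $o(\varepsilon)$. In [1] this comes from a differential equation, and $Y$ must in general be finite dimensional. Later theories [4–6] admit other spaces $Y$, but retain a property of this kind.

A general smooth function on $L^2$ does not have this property, because the variation has norm of order $\sqrt\varepsilon$. Second derivatives then matter as much as first derivatives, and the constraint may be violated by much more than $\varepsilon$. These effects are understood in special classes of problems. For controlled diffusions Peng [7] found a quadratic term in the maximum condition; see [8, 9] for evolution equations. For multiple integrals only certain directions may be tested [10], and for distributed systems the shape of the small set matters [11, 12].

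We prove a maximum principle which assumes no dynamics. The set $A\subset L^2$ is closed under switching, and $f$ and $g$ have second-order expansions at the optimum. To Pontryagin's inequality one adds half of a function which we call the *diagonal* of the Hessian of the Lagrangian. If $Y$ is finite dimensional, the only further hypothesis is continuity of $g$. An arbitrary $Y$ is allowed if the problem is calm and $g''$ satisfies a compactness condition; none is imposed on $g'$ or $f''$ (Theorem 3.1).

The diagonal is the largest correction valid for all calm problems (Theorem 3.2). Theorem 3.3 gives a test for calmness. In Sec. 5 we compute the diagonal. It vanishes in the classical problem, and it is Peng's term for a controlled Itô integral. For payoffs and constraints given by Fourier multipliers it is an upper mean of the symbols.

The proof rests on a version of Lyapunov's convexity theorem for quadratic forms (Theorem 2.1).

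## 2. NOTATIONS, DEFINITIONS, AND A CONVEXITY THEOREM

Throughout, $T$ is a complete nonatomic probability space for which the real space $L^2=L^2(T)$ is separable. Subsets of $T$ are measurable, $|B|$ is the measure of $B$, and null sets are ignored. $L^\infty(B)$ consists of the bounded functions vanishing off $B$.

$V$ and $Y$ are real Banach spaces, and $V$ is separable. $X$ is a closed subspace of $L^2(T;V)$ which is invariant under multiplication by $L^\infty(T)$. Operators and quadratic forms are bounded. A form is *compact* if it tends to zero along weakly null sequences.

**Def. 2.1.** A set $A\subset X$ is *decomposable* if $1_Eu+1_{T\setminus E}v\in A$ whenever $u,v\in A$ and $E\subset T$. A *direction* at $u\in A$ is an essentially bounded $\xi\in X$ with $u+\xi\in A$.

**Def. 2.2.a.** A map $F$ from $A$ into a Banach space has a *second-order expansion* at $\bar u\in A$ if
$$F(\bar u+h)=F(\bar u)+F'h+\tfrac12F''(h,h)+o(\|h\|^2),\qquad \bar u+h\in A,$$
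where $F'$ is an operator and $F''$ is a bounded symmetric bilinear map on $X$.

**b.** $F''$ is *compact on oscillations* if the sequence $F''(w_j\xi,w_j'\xi')$ is relatively compact whenever $\xi,\xi'\in X$ are essentially bounded and $w_j,w_j'$ tend weakly to zero in $L^2$. It *vanishes on oscillations* if all these sequences tend to zero.

**Def. 2.3** ([1, Def. 2.4.a]). A convex cone $K\subset X$ is *in the local approximation* of $A$ at $\bar u$ if the following holds for the convex hull $K_0$ of any finite subset of $K$ and any $\delta>0$. For all small $\lambda>0$ there is a continuous $\eta:K_0\to A$ with $\|\eta(k)-\bar u-\lambda k\|\le\delta\lambda$. The cone $\{0\}$ always qualifies.

**Def. 2.4.a.** Let $q$ be a quadratic form on $L^2$ and $S:L^2\to Y$ an operator. A pair $(c,B)$, with $c\in\mathbb R$ and $B\subset T$, is *dominating* if for some $C\ge 0$
$$q(w)\le c\|w\|_2^2+C\|w\|_\infty\|Sw\|\qquad\forall w\in L^\infty(B).\tag{2.1}$$
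The *diagonal* $D[q,S]$ is the essential infimum, over all dominating pairs, of the functions equal to $c$ on $B$ and to $+\infty$ elsewhere.

**b.** A set $B$ is *rigid* for $S$ if $|B|>0$ and, for some $C$, we have $\|w\|_2^2\le C\|w\|_\infty\|Sw\|$ on $L^\infty(B)$.

**Fact 2.1.** a. The set $\{D[q,S]<c\}$ is a countable union of sets $B$ for which $(c,B)$ is dominating.

b. The values of $D[q,S]$ on $B$ depend only on the restrictions of $q$ and $S$ to $L^\infty(B)$. Also $|D[q,0]-D[q',0]|\le\|q-q'\|$, and $D[q,0]=a$ if $q(w)=\int aw^2$.

c. $D[q,S]=-\infty$ on every rigid set. If there is no rigid set, then $|D[q,S]|\le\|q\|$.

*Proof.* An essential infimum is the infimum of a countable subfamily, and (2.1) passes to subsets of $B$. This gives a and b. If $B$ is rigid, then $(c,B)$ is dominating for every $c$. Conversely, if $|B|>0$ and $(c,B)$ is dominating with $c<-\|q\|$, then $B$ is rigid. Q.E.D.

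Inequality (2.1) involves all bounded functions, whereas switching a control produces only indicator functions. The next result shows that indicators suffice.

**Theorem 2.1.** *The following statements about $c\in\mathbb R$ and $B_0\subset T$ are equivalent.*

*a. $D[q,S]\ge c$ on $B_0$.*

*b. For every $B\subset B_0$ and $\lambda\in(0,1)$ there are sets $E_j\subset B$ such that $r_j=1_{E_j}-\lambda1_B$ tends weakly to zero and*
$$S(\varphi r_j)\to0\quad\forall\varphi\in L^\infty(T),\qquad \liminf_j q(r_j)\ge c\lambda(1-\lambda)|B|.\tag{2.2}$$

*Proof.* In b, weak convergence gives $\|r_j\|_2^2\to\lambda(1-\lambda)|B|$. Hence no pair $(c',B)$ with $c'<c$, $B\subset B_0$ and $|B|>0$ is dominating. This proves a.

Now assume a. We use Stegall's principle [13]: a bounded continuous function on a nonempty closed bounded convex subset of a Hilbert space attains its maximum after addition of a suitable linear functional of arbitrarily small norm.

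Fix $\varepsilon\in(0,1)$ and a finite partition $\{T_i\}$ of $T$. On the set $\{r:0\le r+\lambda1_B\le1_B\}$ put
$$N(r)=\sum_i\Big[\|S(1_{T_i}r)\|+\Big(\int_{T_i}r\Big)^2\Big],\qquad 
\Psi(r)=q(r)-(c-\varepsilon)\|r\|_2^2-\varepsilon^{-1}N(r).$$
Let $r$ maximize $\Psi+\ell$, where $\ell$ is linear and $\|\ell\|\le\varepsilon$.

We claim that $r+\lambda1_B$ is an indicator. Otherwise, for some $\delta>0$, it lies between $\delta$ and $1-\delta$ on a set $B'\subset B\cap T_i$ with $0<|B'|\le\varepsilon^2/2$. For $h\in L^\infty(B')$ with $\|h\|_\infty=\delta$ we then have $\Psi(r+h)+\Psi(r-h)\le2\Psi(r)$. Therefore
$$q(h)\le(c-\varepsilon)\|h\|_2^2+\varepsilon^{-1}\Big(\int h\Big)^2+\varepsilon^{-1}\|Sh\|
\le\Big(c-\frac\varepsilon2\Big)\|h\|_2^2+\frac{\|h\|_\infty\|Sh\|}{\varepsilon\delta}.$$
By homogeneity $(c-\varepsilon/2,B')$ is dominating, contrary to a. This proves the claim.

Comparison with the point $0$ gives $\Psi(r)\ge-\varepsilon$, so that
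$$q(r)\ge(c-\varepsilon)\|r\|_2^2-\varepsilon,\qquad N(r)\le\varepsilon(\|q\|+|c|+2).\tag{2.3}$$

Take increasingly fine partitions whose step functions are dense in $L^2$. If the $j$th has $n_j$ cells, choose $\varepsilon_j$ with $n_j\varepsilon_j\to0$, and let $r_j$ be the resulting function. By (2.3), $S(\varphi r_j)\to0$ and $\int\varphi r_j\to0$ for each of these step functions $\varphi$. Since $|r_j|\le1$, both limits extend to all $\varphi\in L^2$. The first inequality in (2.3) now completes (2.2). Q.E.D.

**Remark 2.1.** For $q=0$ and $c=0$, statement b is the approximate Lyapunov property studied in the theory of narrow operators [14]. Obtaining an indicator from an extremal argument goes back to Lindenstrauss [15]. The name "diagonal" is suggested by the diagonal processes of [16].

**Fact 2.2.** a. $D[q,S]$ is unchanged if a compact form is added to $q$ or a compact operator to $S$.

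b. If $Y$ is a Hilbert space, then $D[q,S]=\inf_{C\in\mathbb N}D[\,q-C\|S\cdot\|^2,\,0\,]$.

c. Let $Q$ be a quadratic form on $L^2(T;V)$, and $G$ an operator from $L^2(T;V)$ into a Hilbert space. There is a measurable $P:T\times V\to[-\infty,\infty)$ such that, for every essentially bounded $\xi$,
$$D[Q(\cdot\,\xi),G(\cdot\,\xi)](t)=P(t,\xi(t))\quad\text{a.e.}$$

*Proof.* a. Statement b of Theorem 2.1 is unaffected by these changes.

b. The inequality $\le$ holds because $\|Sw\|\le\|S\|\|w\|_\infty$. Suppose the right side is at least $c$ on $B$, where $|B|>0$. For each $C\ge1$, Theorem 2.1 with $\lambda=\frac12$ gives $r_C$ with $|r_C|=\frac121_B$ and
$$q(r_C)-C\|Sr_C\|^2\ge c|B|/4-1/C.$$
Then $Sr_C\to0$, so (2.1) fails on $B$ for every $c'<c$. The same applies to subsets of $B$. Hence $D[q,S]\ge c$ on $B$.

c. Put $Q_C=Q-C\|G\cdot\|^2$. For $e$ in a countable dense subset of $V$, define $P_C(t,e)=D[Q_C(\cdot\,e),0](t)$. By Fact 2.1.b this is Lipschitz in $e$ on bounded sets, so it extends to $V$. By locality, $D[Q_C(\cdot\,\xi),0](t)=P_C(t,\xi(t))$ for bounded countably valued $\xi$. Uniform approximation gives this for all bounded $\xi$. Take $P=\inf_CP_C$ and use b. Q.E.D.

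## 3. STATEMENT OF THE MAIN THEOREMS AND COMMENTS

Let $A\subset X$ be decomposable and let $A_Y\subset Y$ be a closed convex cone. Let $\bar u$ be a local solution, in the norm of $X$, of the problem
$$\text{Maximize } f(u),\quad\text{subject to } g(u)\in A_Y\text{ and }u\in A.\tag{3.1}$$
The maps $f$ and $g$ need only be defined near $\bar u$.

**Theorem 3.1.** *Let $f$ and $g$ have second-order expansions at $\bar u$, and let $g''$ be compact on oscillations. Put $G=g'$. Let $K$ be in the local approximation of $A$ at $\bar u$. Assume I or II.*

*I. $g$ is continuous on $A$. The cone $A_Y$ lies in a closed subspace $Y_0$ of finite codimension and has nonempty interior in $Y_0$.*

*II. The problem is calm: for some $\kappa\ge0$ and all $u\in A$ near $\bar u$,*
$$f(u)\le f(\bar u)+\kappa\operatorname{dist}(g(u),A_Y).$$

*Then there are $\mu\ge0$ and $y^*\in Y^*$, not both zero, and with $\mu=1$ under II, such that $L=\mu f+y^*g$ satisfies*
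$$L'k\le0\quad\forall k\in K,\tag{3.2}$$
$$\langle y^*,g(\bar u)\rangle=0,\qquad\langle y^*,y\rangle\ge0\quad\forall y\in A_Y,\tag{3.3}$$
*and, for every direction $\xi$ at $\bar u$,*
$$a_\xi(t)+\tfrac12D[q_\xi,S_\xi](t)\le0\quad\text{a.e.}\tag{3.4}$$
*Here $a_\xi\in L^2$, $q_\xi$ and $S_\xi$ are defined by*
$$L'(w\xi)=\int a_\xi w,\qquad q_\xi(w)=L''(w\xi,w\xi),\qquad S_\xi w=G(w\xi).$$

**Corollary 3.1.** *Suppose also that $Y$ is a Hilbert space, $X=L^2(T;V)$, and $A=\{u\in X:u(t)\in U(t)\text{ a.e.}\}$, where $U$ has measurable graph. Let $p:T\to V^*$ be the weak-star measurable function representing $L'$. Let $P$ be given by Fact 2.2.c for $L''$ and $G$. Then for almost every $t$, the point $\bar u(t)$ maximizes*
$$\langle p(t),v\rangle+\tfrac12P(t,v-\bar u(t))\qquad\text{over }v\in U(t).$$

*Comments.* If $\dim Y<\infty$, the conditions on $g''$ and $A_Y$ hold automatically. Condition II is the exact penalty form of Clarke's calmness [17]. Some hypothesis of this sort is needed in infinite dimensions even for linear systems [5, Ch. 4].

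Relations (3.2) and (3.3) are the conclusions of [1]. Pontryagin's inequality would be $a_\xi\le0$. Relation (3.4) is stronger than this where the diagonal is positive, weaker where it is negative, and empty on rigid sets.

The compactness of $g''$ cannot be omitted under II. Take $u(t)\in\{0,1\}$, $f(u)=\int u$, $g(u)=u\otimes u\in L^2(T\times T)$ and $A_Y=\{0\}$. Then $f=\|g\|$ on $A$, so $0$ is a calm solution. But for $\xi=1$, $\mu=1$ and any $y^*$, we have $a_\xi=1$, $S_\xi=0$, and $q_\xi$ is compact. Thus (3.4) fails.

The next theorem shows that the correction in (3.4) is exact.

**Theorem 3.2.** *a. Let $q$ and $S$ be arbitrary, and let a measurable function $D'$ exceed $D[q,S]$ on a set of positive measure. Then there are a set $B$ and a calm problem (3.1), with quadratic $f$, linear $g$ and $A_Y=\{0\}$, having two directions $\xi_\pm$ with the following properties. For $\mu=1$ we have $q_{\xi_\pm}=q$ and $S_{\xi_\pm}=\pm S$ on $L^\infty(B)$, and no $y^*$ satisfies both inequalities $a_{\xi_\pm}+\frac12D'\le0$ on $B$.*

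*b. Let $f,g$ have second-order expansions at a feasible point $\bar u$, let $\mu=1$, and let $y^*$ satisfy (3.3). Let $\xi$ be a direction. Assume that $S_\xi$ is compact, or that $Y$ is a Hilbert space and $A_Y=\{0\}$. Then the set where (3.4) is strict is a countable union of sets $B$ with this property: every feasible $u=\bar u+1_E\xi$ with $E\subset B$ and $|E|>0$ satisfies $f(u)<f(\bar u)$.*

Part b concerns one direction and one set $B$ at a time. It does not assert local optimality.

The last theorem applies the regularity condition of [1] and Robinson [18] to the convex hull of $A$, although $A$ itself need not contain a segment.

**Theorem 3.3.** *Let $A$ be closed, and let $f,g$ be of class $C^2$ near $\bar u$ in $X$. Put $G=g'(\bar u)$. Suppose that*

*(i) $g''(\bar u)$ vanishes on oscillations;*

*(ii) for every $u\in A$ near $\bar u$ and every direction $\xi$ at $u$, the operator $w\mapsto g'(u)(w\xi)$ has no rigid set;*

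*(iii) for some bounded $A_0\subset A$, the closure of $g(\bar u)+G(\operatorname{co}A_0-\bar u)-A_Y$ contains a ball about $0$.*

*Then II holds.*

## 4. PROOFS OF THE MAIN THEOREMS

*Proof of Theorem 3.1.* We construct a convex cone of variations, separate it from the improving directions, and then pass to the pointwise inequality. Put $F=(f,g)$ and $\bar g=g(\bar u)$. Give $Z=\mathbb R\times Y$ the maximum norm. Note that $F''$ is compact on oscillations.

**Step 1. The cone of variations.** A *needle* consists of a direction $\xi$, a set $B$, and sets $E_{nj}\subset B$ $(n\ge2,\ j\ge1)$ with $|E_{nj}|\le2/n$. We require that, for each $n$, the functions $r_{nj}=1_{E_{nj}}-n^{-1}1_B$ tend weakly to zero as $j\to\infty$, and that
$$F'(\varphi r_{nj}\xi)\to0\quad\forall\varphi\in L^\infty(T),\qquad nF''(r_{nj}\xi,r_{nj}\xi)\to b_n\tag{4.1}$$
for some $b_n\in Z$.

We have $n\|r_{nj}\|_2^2\le3$ and $n\|r_{nj}\|_1\le3$. Consequently
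$$\sqrt n\,r_{n,j(n)}\to0\ \text{ weakly as }n\to\infty,\text{ for any choice of }j(n).\tag{4.2}$$
Taking $j(n)$ large, we see that $(b_n)$ is relatively compact.

Fix a free ultrafilter $\mathcal U$ on the integers $n\ge2$, the same for all needles. The *effect* of the needle is
$$z=F'(1_B\xi)+\tfrac12\lim_{\mathcal U}b_n.$$
Let $\mathcal Z$ be the convex cone generated by $F'(K)$ and all effects.

By Theorem A-1 of the Appendix, for every simplex $\Sigma\subset\mathcal Z$ and every $\delta>0$ there are $\lambda\in(0,\delta)$ and a continuous map $u:\Sigma\to A$ such that
$$\|u(z)-\bar u\|\le\delta,\qquad\|F(u(z))-F(\bar u)-\lambda z\|\le\delta\lambda\qquad\forall z\in\Sigma.\tag{4.3}$$

**Step 2. Separation.** We find a nonzero $z^*=(\mu,y^*)$ with $\mu\ge0$ which satisfies (3.3) and is nonpositive on $\mathcal Z$. In particular it satisfies (3.2).

*Suppose that I holds.* Let $\pi$ be the quotient map of $Z$ onto $Z/(\mathbb R\times Y_0)=\mathbb R^d$. Put
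$$\mathcal C=\{(s,a-\tau\bar g):s>0,\ a\in\operatorname{int}_{Y_0}A_Y,\ \tau\ge0\}.$$
This set is convex and open in $\mathbb R\times Y_0$. Its closure contains $(1,0)$, $(0,-\bar g)$ and $\{0\}\times A_Y$. So it suffices to find $z^*\ne0$ which is nonnegative on $\mathcal C$ and nonpositive on $\mathcal Z$.

If $\pi\mathcal Z\ne\mathbb R^d$, take a nonzero functional that is nonpositive on $\pi\mathcal Z$ and compose it with $\pi$.

Otherwise there is a simplex $\Sigma_0\subset\mathcal Z$ which $\pi$ maps bijectively onto a simplex with $0$ in its interior. Then $\mathcal C-\Sigma_0$, and hence the convex set $\mathcal C-\mathcal Z$, has interior points in $Z$. The separation theorem gives $z^*$ once we show that $\mathcal C\cap\mathcal Z$ is empty.

Suppose that $\zeta=(s,a-\tau\bar g)\in\mathcal C\cap\mathcal Z$. Apply (4.3) to $\Sigma=\zeta+\varepsilon\Sigma_0$, and put $\Gamma(z)=[F(u(z))-F(\bar u)]/\lambda$. If $\delta$ is small compared with $\varepsilon$, the continuous map $\pi z\mapsto\pi z-\pi\Gamma(z)$ sends $\pi\Sigma$ into itself. By Brouwer's theorem $\pi\Gamma(z)=0$ for some $z\in\Sigma$.

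For small $\varepsilon$ and $\delta$, this point $\Gamma(z)\in\mathbb R\times Y_0$ is close to $\zeta$. It therefore has the form $(s',a'-\tau\bar g)$ with $s'>0$ and $a'\in A_Y$. Hence
$$f(u(z))>f(\bar u),\qquad g(u(z))=(1-\lambda\tau)\bar g+\lambda a'\in A_Y.$$
This contradicts local optimality.

*Suppose that II holds.* Let $(s,y)\in\mathcal Z$, $a\in A_Y$ and $\tau\ge0$. Apply (4.3) to the single point $(s,y)$. For small $\delta$ we have $(1-\lambda\tau)\bar g+\lambda a\in A_Y$, so calmness gives
$$s-\delta\le\kappa(\|y-a+\tau\bar g\|+\delta).$$
Thus $\mathcal Z$ misses the open convex cone
$$\{(s,y):s>\kappa\operatorname{dist}(y,A_Y-\mathbb R_+\bar g)\}.$$
Choose $z^*$ positive on this cone and nonpositive on $\mathcal Z$. Then (3.3) holds. The cone contains $(1,0)$, so $\mu>0$ and we may take $\mu=1$.

**Step 3. The pointwise inequality.** Let $\xi$ be a direction, let $c$ be rational, and let $B\subset\{D[q_\xi,S_\xi]\ge c\}$. For each $n$ apply Theorem 2.1 with $\lambda=1/n$. After passing to a subsequence in $j$, we have $|E_{nj}|\le2/n$ and (4.1). We thus obtain a needle with $z^*(b_n)\ge c(1-1/n)|B|$. Its effect $z$ satisfies
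$$0\ge z^*(z)\ge\int_B(a_\xi+c/2).$$
Since $B$ and $c$ are arbitrary, (3.4) follows. Q.E.D.

*Proof of Corollary 3.1.* Consider the measurable set of pairs $(t,v)$ with $v\in U(t)$ and
$$\langle p(t),v-\bar u(t)\rangle+\tfrac12P(t,v-\bar u(t))>0.$$
Its projection on $T$ is measurable and carries a measurable selection $v(t)$ [19, Theorems III.22–23]. If the projection had positive measure, $v-\bar u$ would be bounded on a subset $B$ of positive measure. The direction $1_B(v-\bar u)$ would then violate (3.4). Finally, $P(t,0)=0$ a.e. Q.E.D.

*Proof of Theorem 3.2.* a. By Fact 2.1.a there is a dominating pair $(c,B)$ with $|B|>0$ and $D'>c$ on $B$. Let $V=\mathbb R^2$. Let $A$ consist of the pairs $(w,|w|)$, where $w\in L^\infty(B)$ takes values in $\{-1,0,1\}$. Put
$$f(w,\sigma)=\tfrac12q(w)-\tfrac c2\int\sigma,\qquad g(w,\sigma)=Sw.$$
By (2.1), $f\le\frac C2\|g\|$ on $A$, so $0$ is a calm solution. Take $\xi_\pm=(\pm1_B,1_B)$. For every $y^*$ we have $a_{\xi_+}+a_{\xi_-}=-c$ on $B$. The two inequalities together would give $D'\le c$ on $B$.

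b. By Facts 2.1 and 2.2, the set in question is a countable union of sets $B$ for which there are $c$, $C$ and $\varepsilon>0$ with
$$a_\xi+c/2\le-\varepsilon\ \text{ on }B,\qquad q_\xi(w)\le c\|w\|_2^2+C\|S_\xi w\|^2\ \text{ on }L^\infty(B).$$
In the compact case we may take $C=0$. In the other case feasibility and the expansion of $g$ give $\|S_\xi1_E\|=O(|E|)$. By (3.3),
$$f(u)-f(\bar u)\le L(u)-L(\bar u)\le-\varepsilon|E|+o(|E|).$$
It remains to divide each $B$ into sets of sufficiently small measure. Q.E.D.

*Proof of Theorem 3.3.* Write $d(u)=\operatorname{dist}(g(u),A_Y)$. By Theorem A-2, for each $u\in A$ near $\bar u$ there is $u'\in A$ with
$$d(u')\le\tfrac12d(u),\qquad\|u'-u\|\le C\sqrt{d(u)},\qquad|f(u')-f(u)|\le Cd(u).\tag{4.4}$$
If $u$ is close enough to $\bar u$, this step can be repeated indefinitely, since the total displacement is $O(\sqrt{d(u)})$. The iterates converge to a feasible point $u_\infty$ near $\bar u$. Hence
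$$f(u)\le f(u_\infty)+2Cd(u)\le f(\bar u)+2Cd(u).$$
Q.E.D.

## 5. APPLICATIONS OF THEOREM 3.1

### A. Continuous Optimal Control

Let $T=[0,1]$, let $\mathcal B\subset\mathbb R^n$ be a closed ball, and put $V=C^2(\mathcal B;\mathbb R^n)$ and $X=L^2(T;V)$. As in [1, 2], the control is the right-hand side of the equation
$$\dot x=u(t,x),\qquad x(0)=x_0.$$
The elements $h(t,x,v(t))$ of $X$, where $v$ ranges over the measurable controls with values in an arbitrary set, form a decomposable set.

Assume that the optimal trajectory $\bar x$ stays in the interior of $\mathcal B$. By the implicit function theorem, $u\mapsto\dot x\in L^2(T;\mathbb R^n)$ is of class $C^2$ near $\bar u$. Let $f=\phi(\dot x)$ and $g=\psi(\dot x)$, where $\phi$ and $\psi$ are $C^2$ maps on $L^2(T;\mathbb R^n)$ and $\psi''$ is compact on oscillations. These maps may be nonlocal.

For a bounded $\xi$ put $e(t)=\xi(t,\bar x(t))$. The first variation $y$ along $w\xi$, and the second variation $z$ along $w\xi,w'\xi'$, vanish at $0$ and satisfy
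$$\dot y=\bar u_xy+we,\qquad\dot z=\bar u_xz+\bar u_{xx}(y,y')+w\xi_xy'+w'\xi'_xy.$$
Here $y'$ is the first variation along $w'\xi'$. If $w,w'$ tend weakly to zero, then $y,y'$ tend to zero uniformly. So $\dot y-we$ and $\dot z$ tend to zero in $L^2$, and $g''$ is compact on oscillations.

Put $\ell=\mu\phi+y^*\psi$. Under I or II, Theorem 3.1 and Fact 2.2.a give, for every direction $\xi$,
$$\langle p(t),e(t)\rangle+\tfrac12D[q,S](t)\le0\quad\text{a.e.},\tag{5.1}$$
where
$$q(w)=\ell''(we,we),\qquad Sw=\psi'(we),\qquad p(t)=\nabla\ell(t)+\int_t^1\bar u_x^{\top}p\,ds.$$

If $f$ and $g$ are $C^2$ functions of $x\in C(T;\mathbb R^n)$, then $q$ and $S$ are compact. The diagonal vanishes, and (5.1) is Pontryagin's principle. That case is classical under weaker smoothness assumptions.

### B. Payoffs and Constraints in the Frequency Domain

Let $T=\mathbb R^d/\mathbb Z^d$ and $V=\mathbb R^n$. Let $m(k)$ and $s(k)$, $k\in\mathbb Z^d$, be bounded families of matrices. Assume that $m(k)$ is Hermitian, $m(-k)=\overline{m(k)}$ and $s(-k)=\overline{s(k)}$. Put
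$$Q(u)=\sum_k\langle m(k)\hat u(k),\hat u(k)\rangle,\qquad Gu=(s(k)\hat u(k))_k\in\ell^2.$$
The *upper mean* of a bounded real function $\sigma$ on $\mathbb Z^d$ is
$$M(\sigma)=\inf_N\ \sup_{j\in\mathbb Z^d}\ N^{-d}\sum_{l\in\{1,\dots,N\}^d}\sigma(j+l).$$

**Theorem 5.1.** *For these $Q$ and $G$, the function of Fact 2.2.c is*
$$P(t,e)=\inf_{C>0}M\big(k\mapsto\langle m(k)e,e\rangle-C|s(k)e|^2\big).\tag{5.2}$$

*Proof.* By the construction of $P$, it suffices to show that $D[q,0]=M(\sigma)$ when $q(w)=\sum\sigma(k)|\hat w(k)|^2$ and $\sigma$ is bounded, real and even.

Let $w$ be supported in a cube of side $\delta$, and let $l\in\{1,\dots,N\}^d$. On this cube $e^{2\pi il\cdot t}$ differs from a constant of modulus one by $O(N\delta)$. Hence
$$\sum_k\sigma(k+l)|\hat w(k)|^2=q(w)+O(N\delta)\|w\|_2^2.$$
Average over $l$, let $\delta\to0$, and take the infimum over $N$. This gives $D[q,0]\le M(\sigma)$.

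Conversely, let $(c,B)$ be dominating, with $|B|>0$. Apply (2.1) to $1_B\cos(2\pi l\cdot t)$ and $1_B\sin(2\pi l\cdot t)$, and add. We obtain
$$\sum_k\sigma(k+l)|\hat1_B(k)|^2\le c|B|\qquad\forall l\in\mathbb Z^d.$$
Average over $l$ in a cube of side $N$ on which the mean of $\sigma$ is at least $M(\sigma)-1/N$. A fixed shift $k$ changes this mean by $o(1)$ as $N\to\infty$. Since $\sum|\hat1_B(k)|^2=|B|$, it follows that $M(\sigma)\le c$. Q.E.D.

Suppose first that $m$ and $s$ are continuous functions of $k/|k|$. Then (5.2) is the maximum of $\langle m(\omega)e,e\rangle$ over unit vectors $\omega$ with $s(\omega)e=0$. It is finite exactly on the wave cone of compensated compactness [12]. For the constraint that $u$ be a gradient, this gives the rank-one directions of Graves [10].

Now let $d=1$, let $m$ be scalar, and let $s=1_\Lambda$, so that the Fourier coefficients in a symmetric set $\Lambda$ are prescribed. Interchanging the infima over $C$ and $N$ gives $P(t,e)=M_\Lambda(m)|e|^2$ for $e\ne0$, where
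$$M_\Lambda(m)=\inf_N\ \sup\Big\{\frac1N\sum_{k\in J}m(k):J\text{ an interval of }N\text{ integers},\ J\cap\Lambda=\emptyset\Big\}.$$

This number is finite exactly when $\Lambda$ has arbitrarily long gaps. In that case conditions (i) and (ii) of Theorem 3.3 hold for the system of Part A with the coefficients of $\dot x$ prescribed on $\Lambda$. If the gaps are bounded, Theorem 3.2.a shows that no finite correction is valid for all calm problems.

**Corollary 5.1.** *Let $\Lambda\subset\mathbb Z$ be symmetric with arbitrarily long gaps, and let $m$ be bounded, real and even. Let $f(u)=f_0(u)+\frac12\sum m(k)|\hat u(k)|^2$, where $f_0$ is of class $C^2$ on $L^2$ and has compact Hessians. Let $u_0\in L^2$, and let $\bar u$ locally maximize $f$ subject to*
$$u(t)\in U\ \text{ a.e.},\qquad\hat u(k)=\hat u_0(k)\quad\forall k\in\Lambda.$$
*Assume either that $U=\mathbb Z$, or that $U=\{-1,1\}$, $\Lambda$ is Hadamard lacunary and $\|u_0\|_\infty<1$. Then there is $y\in L^2$ with spectrum in $\Lambda$ such that, for almost every $t$, the value $\bar u(t)$ maximizes*
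$$\big(\nabla f(\bar u)(t)+y(t)\big)v+\tfrac12M_\Lambda(m)(v-\bar u(t))^2\qquad\text{over }v\in U.$$

*Proof.* Let $Y$ be the space of functions in $L^2$ with spectrum in $\Lambda$, and let $g(u)$ be the projection of $u-u_0$ on $Y$. By Corollary 3.1, Fact 2.2.a and Theorem 5.1, only condition (iii) of Theorem 3.3 remains to be checked.

If $U=\mathbb Z$, take $A_0=\{u\in A:\|u-\bar u\|_2\le2\}$. The identity $w=\int_0^1\lfloor w+\tau\rfloor\,d\tau$ shows that the closed convex hull of $A_0$ contains the unit ball about $\bar u$.

If $U=\{-1,1\}$, take $A_0=A$. Its closed convex hull is the unit ball of $L^\infty$. By Banach's theorem on lacunary coefficients [20, Ch. XII], the projection maps $L^\infty$ onto $Y$. The open mapping theorem gives (iii). Q.E.D.

### C. Stochastic Optimal Control

Let $T=[0,1]$ and let $W$ be a Brownian motion with its natural filtration. Let $X$ be the space of adapted processes in $L^2(T;L^4(\Omega))$. The Itô integral $Ju=\int_0^1u\,dW$ is bounded from $X$ into $L^4(\Omega)$. If $\phi''$ is bounded and continuous, then $f(u)=\mathbb E\phi(Ju)$ has a second-order expansion. Take $Y=\{0\}$ and $\mu=1$.

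Write $\Pi(t)=\mathbb E[\phi''(J\bar u)\mid\mathcal F_t]=\Pi(0)+\int_0^t\Theta\,dW$ and $y(t)=\int_0^tw\xi\,dW$. Itô's formula gives
$$q_\xi(w)=\mathbb E[\Pi(1)y(1)^2]=\int w^2\,\mathbb E[\Pi\xi^2]\,dt+2\int w\,\mathbb E[\Theta y\xi]\,dt.$$
For $w\in L^\infty(B)$, the last term has modulus at most $C\|w\|_2^2(\int_B\mathbb E\Theta^2)^{1/2}$. Dividing $T$ into small sets and using Fact 2.1.b, we obtain
$$D[q_\xi,0](t)=\mathbb E[\Pi(t)\xi(t)^2].$$
Thus, for the system $dx=u\,dW$, relation (3.4) is the condition of Peng [7], and $\Pi$ is his second adjoint process.

## APPENDIX

**Theorem A-1.** *In the setting of Step 1 of Sec. 4, let $\Sigma\subset\mathcal Z$ be a simplex and let $\delta>0$. There are $\lambda\in(0,\delta)$ and a continuous $u:\Sigma\to A$ satisfying (4.3).*

*Proof.* 1. There are finitely many needles, with effects $z_i$, and affine maps $\theta_i:\Sigma\to[0,\infty)$ and $k:\Sigma\to K$, such that
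$$z=\sum_i\theta_i(z)z_i+F'k(z).$$
Let the integer $R$ bound all the $\theta_i$. Fix an integer $N$ and take $RN$ copies of each needle. Index the copies by $\alpha=(i,\nu)$, $1\le\nu\le RN$, and order them linearly.

Choose an increasing family of sets $T(s)$, $0\le s\le1$, with $|T(s)|=s$. Choose also functionals $z_1^*,z_2^*,\dots$ separating the points of the closed span of all vectors $F''(w\xi_\alpha,w'\xi_\beta)$. This is possible because that span is separable.

2\. For each $n$ choose indices $j_\alpha$ one after another. Write $E_\alpha$ and $r_\alpha$ for the set and function of copy $\alpha$ with indices $n,j_\alpha$. Put $H_\alpha=\bigcup_{\beta<\alpha}E_\beta$, so that $|H_\alpha|=O(1/n)$. By (4.1) and weak convergence, $j_\alpha$ can be taken so large that

(a) $|E_\alpha\cap H_\alpha|\le|H_\alpha|/n+n^{-2}$;

(b) $\|F'(1_{T(s)\setminus H_\alpha}r_\alpha\xi_\alpha)\|\le n^{-2}$ for all $s\in[0,1]$;

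(c) $\|nF''(r_\alpha\xi_\alpha,r_\alpha\xi_\alpha)-b_{\alpha,n}\|\le1/n$;

(d) $|z_l^*(nF''(r_\beta\xi_\beta,r_\alpha\xi_\alpha))|\le1/n$ for $\beta<\alpha$ and $l\le n$.

Uniformity in (b) holds because $|r_\alpha|\le1$ and the functions $1_{T(s)\setminus H_\alpha}$ form a compact subset of $L^2$.

By (4.2), the vectors $nF''(r_\beta\xi_\beta,r_\alpha\xi_\alpha)$ form a relatively compact sequence in $n$. For $\beta<\alpha$, (d) shows that its only limit point is zero.

Put $h_\alpha=1_{E_\alpha\setminus H_\alpha}\xi_\alpha$. These functions have disjoint supports, and (a) gives $\|h_\alpha-r_\alpha\xi_\alpha\|=O(1/n)$. Therefore, along $\mathcal U$,
$$nF''(h_\alpha,h_\beta)\to0\quad(\alpha\ne\beta),\qquad nF''(h_\alpha,h_\alpha)\to\lim_{\mathcal U}b_{\alpha,n}.\tag{A.1}$$
By (b), uniformly in $s$,
$$nF'(1_{T(s)}h_\alpha)\to F'(1_{T(s)\cap B_\alpha}\xi_\alpha).\tag{A.2}$$

3\. Put $\lambda=N/n$, and for $z\in\Sigma$ define
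$$s_\alpha(z)=\min\{1,\max\{0,N\theta_i(z)-\nu+1\}\},\qquad h(z)=\sum_\alpha1_{T(s_\alpha(z))}h_\alpha.$$
For each $i$, exactly $\lfloor N\theta_i\rfloor$ of the $s_\alpha$ equal $1$, and at most one lies strictly between $0$ and $1$. Write $h=h^1+h^2$, where $h^1$ collects the terms with $s_\alpha=1$. Then
$$\|h^1\|^2\le CN/n,\qquad\|h^2\|^2\le C/n.$$
Here and below, $C$ is independent of $N$, $n$ and $z$.

By (A.1) and (A.2), uniformly in $z$ along $\mathcal U$,
$$n\big[F'h^1+\tfrac12F''(h^1,h^1)\big]\to\sum_i\lfloor N\theta_i\rfloor z_i.$$
Also $n\|F'h^2\|\le C+o(1)$ by (A.2), and the quadratic terms containing $h^2$ have norm at most $C\sqrt N/n$. Hence
$$\Big\|F'h+\tfrac12F''(h,h)-\lambda\sum_i\theta_iz_i\Big\|\le\lambda\big(CN^{-1/2}+o(1)\big).\tag{A.3}$$

4\. For large $n$, Def. 2.3 gives a continuous $\eta:k(\Sigma)\to A$ with $\|\eta(k)-\bar u-\lambda k\|\le\lambda/N$. Let $E(z)$ be the union of the sets $T(s_\alpha(z))\cap(E_\alpha\setminus H_\alpha)$, and put
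$$u(z)=\bar u+h(z)+1_{T\setminus E(z)}\big(\eta(k(z))-\bar u\big).$$
This belongs to $A$ by decomposability, and it is continuous in $z$.

Since $|E(z)|=O(1/n)$, the last term differs from $\lambda k(z)$ by at most $\lambda(1/N+o(1))$. Its contribution to the quadratic part of the expansion is $O(\lambda^{3/2})$. Finally $\|u(z)-\bar u\|^2=O(\lambda)$, so the remainder in the expansion is $o(\lambda)$. With (A.3) we obtain, uniformly in $z$,
$$\|F(u(z))-F(\bar u)-\lambda z\|\le\lambda\big(CN^{-1/2}+o(1)\big).$$
Choose $N$ large, and then $n$ large along $\mathcal U$. Q.E.D.

**Theorem A-2.** *Under the hypotheses of Theorem 3.3 there are $\varepsilon,C>0$ such that, for every $u\in A$ with $\|u-\bar u\|\le\varepsilon$, some $u'\in A$ satisfies (4.4).*

*Proof.* Below, $o(1)$ denotes a quantity tending to zero with $\varepsilon$. All estimates are uniform in $u$.

1\. We may suppose that $d=d(u)>0$. Let $\rho$ be the radius of the ball in (iii), and put $\lambda=2d/\rho=O(\varepsilon)$. Choose $a\in A_Y$ with $\|a-g(u)\|<2d$. By (iii) there are $a'\in A_Y$ and a convex combination $v=\sum\theta_iv_i$ of points of $A_0$, with $\theta_i>0$, such that
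$$\|\bar g+G(v-\bar u)-a'-(a-g(u))/\lambda\|\le\rho/8.$$
Since $\|a-\bar g\|=o(1)$ and $(1-\lambda)a+\lambda a'\in A_Y$, it follows that
$$\operatorname{dist}\big(g(u)+\lambda G(v-\bar u),A_Y\big)\le\lambda(\rho/8+o(1)).\tag{A.4}$$

Replace $v_i-u$ by zero where it is large. This gives directions $\xi_i$ at $u$ with $\|\xi_i-(v_i-u)\|\le\varepsilon$. Their norms in $X$ are bounded by a constant $R>0$ depending only on $A_0$ and $\bar u$.

2\. By (ii) and Fact 2.1.c, Theorem 2.1 applies to the operator $w\mapsto g'(u)(w\xi_i)$, with $q=0$, $c=0$, $B=T$ and density $\lambda\theta_i$. Choose sets $E_1,E_2,\dots$ one after another from the resulting sequences. Put
$$H_i=\bigcup_{l<i}E_l,\qquad w_i=1_{T\setminus H_i}(1_{E_i}-\lambda\theta_i).$$
We can arrange that $\|1_{E_i}\xi_l\|^2\le2\lambda\theta_iR^2$ for all $i,l$. We can also make $g'(u)(w_i\xi_i)$ arbitrarily small, and $w_i$ arbitrarily close to zero in the metrizable weak topology of the unit ball of $L^2$.

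In view of (i), the choice can therefore be made so that $h^1=\sum w_i\xi_i$ satisfies
$$|f'(u)h^1|+\|g'(u)h^1\|+\|g''(\bar u)(h^1,h^1)\|\le\varepsilon\lambda.\tag{A.5}$$

3\. Put $h=\sum1_{E_i\setminus H_i}\xi_i$ and $u'=u+h\in A$. Then $\|h\|^2\le2\lambda R^2$. Since also $\|1_{H_i}\xi_i\|^2\le2\lambda R^2$, we have
$$h-h^1=\lambda\sum\theta_i1_{T\setminus H_i}\xi_i=\lambda(v-\bar u+o(1)).$$
Taylor's formula at $u$, the continuity of the derivatives at $\bar u$, and (A.5) now give
$$g(u')=g(u)+\lambda G(v-\bar u)+\lambda\,o(1),\qquad|f(u')-f(u)|=O(\lambda).$$
For small $\varepsilon$, (A.4) yields $d(u')\le\lambda\rho/4=d/2$. This proves (4.4). Q.E.D.
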